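# Online Learning and Pricing in Acyclic Networks of Reusable Resources: A Regret Proof without Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a firm that prices $J$ products, each a path through a stable acyclic network of multi-server queues, by choosing among $X$ price vectors over $T$ periods under unknown Poisson demand. Jia, Shi and Shen (2022b) state a regret bound of $\tilde O(J\sqrt{XT})$ for their algorithm RNRM-UCB and base it on a mixing-time analysis of Jackson networks. We replace that analysis with a short pathwise delay bound that holds for every pricing policy.

For the algorithm with its original batch lengths, we prove regret $O(\sqrt T\log T)$ on each fixed instance. When batch lengths are doubled separately for each price, we prove $\tilde O(J\sqrt{XT})$ uniformly in $J$ and $X$, given bounds on the prices, rates, utilization, capacities and network depth. A change is necessary for this uniformity: the original batch lengths can give regret $\Omega(T/\log T)$ with $O(\log T)$ prices.

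## 1 Introduction

In cloud computing and similar services, a customer passes through several resources in turn and releases each one after use. A firm that learns demand by varying its prices keeps such a system away from equilibrium. Jia, Shi and Shen (2022b), henceforth JSS, account for this by bounding the time the network needs to return to steady state after each price change.

The regret analysis does not need a steady state. In this model, congestion does not affect demand, and every customer who enters eventually pays the quoted price. The queues cost the firm only the payments of customers who are still inside at time $T$. It is therefore enough to show that nobody stays long.

### 1.1 Main Results and Contributions

We reprove the main theorem of JSS, their Theorem 1, for stable acyclic networks. The proof rests on two facts.

1. Under any policy, with high probability every customer leaves within $O(\log T)$ time (Proposition 1). This follows from an exponential moment bound and a busy-period inequality.
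2. The UCB index of a price that has been posted for time $t$ exceeds its revenue rate by $\tilde O(J/\sqrt t)$, with high probability (Proposition 2). This is a Chernoff bound.

The first fact replaces the linear program of JSS, their two network mixing propositions, the virtual and alternative queues, and the two imported $M/M/c$ coupling lemmas. It needs neither Markovian routing nor a condition relating the parameters of different prices. Its additive cost is of order $2^L\log T$ for $L$ layers, where JSS state $L\log^3T$. Like their final bound, our $\tilde O$ treats $L$ as a constant.

The bound $\tilde O(J\sqrt{XT})$ can be read in two ways, and we settle both.

- **Fixed instance, $T\to\infty$.** The bound holds for the unmodified algorithm, with the same power of $\log T$ (Theorem 1(a)).
- **Uniformly in $J$ and $X$.** The bound is false for the original batch lengths (Proposition 3). It holds once each price has its own doubling counter (Theorem 1(b)).

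For Thompson sampling our result is narrower than the companion theorem of JSS. It covers bounded batch lengths and priors supported on the model (Theorem 2).

### 1.2 Literature Review

**Learning and pricing in queues.** The closest work is JSS, from which we take the model, the index, the warm-up rule and the division of regret into warm-up, nonstationarity and suboptimality. Their coupling method comes from the single-resource setting (Jia et al. 2022a, 2024). Chen, Hong and Liu (2026) use regenerative cycles for a single queue whose demand depends on congestion, a setting that our argument does not cover. We know of no other proof for the network model.

**Delay bounds in networks.** Propagating a bound on bursts of work through an acyclic network is the method of network calculus (Cruz 1991; Yaron and Sidi 1993). A similar induction appears in adversarial queueing theory (Borodin et al. 2001), and the exponential martingale goes back to Kingman (1964). Our contribution is to apply these ideas to adaptive prices in place of mixing.

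**Bandits.** Giving each arm its own geometric epochs is the device of UCB2 (Auer et al. 2002). The reduction of Thompson sampling to confidence bounds is due to Russo and Van Roy (2014). Proposition 3 is an elementary case of the cost of too few switches, which Simchi-Levi and Xu (2019) study in general.

## 2 Problem Formulation

The model and algorithms follow the supplement of JSS (Tables 1–2, Appendices C–F). We make our conventions on queueing and timing explicit.

There are $I$ resource types. Type $i$ has $c_i$ identical servers and an unlimited first-come-first-served queue. Each of the $J$ products is a fixed path of resources. The network starts empty and runs in continuous time over $[0,T]$, where $T\ge3$ is an integer. A policy posts a piecewise constant price vector $\mathbf x(t)$, chosen on the basis of the past from a set $\mathcal X\subset[0,\bar x]^J$ of size $X$.

While $\mathbf x$ is posted, customers of the different products enter as independent Poisson processes with unknown rates $\alpha_j(\mathbf x)$. The set $\mathcal J_{\rm on}(\mathbf x)$ of products with positive rate is known and nonempty. A product-$j$ customer who enters under $\mathbf x$ needs an independent exponential service time of rate $\mu_i(\mathbf x)$ at each resource $i$ on her path. She pays $x_j$ at some moment between entry and exit, and the results hold whichever moment is used. Let $\lambda_i(\mathbf x)$ be the sum of $\alpha_j(\mathbf x)$ over the products that use resource $i$.

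**Assumption 1 (stability).** $\rho:=\max_{i,\mathbf x}\lambda_i(\mathbf x)/(c_i\mu_i(\mathbf x))<1$.

**Assumption 2 (acyclicity).** The resources form $L$ layers, and the layer index strictly increases along every path.

Write $\bar c=\max_i c_i$ and $\underline\mu=\min_{i,\mathbf x}\mu_i(\mathbf x)$. Let $[\underline\alpha,\bar\alpha]$, with $\underline\alpha>0$, contain all positive demand rates. The revenue rate of $\mathbf x$ is
$$r(\mathbf x)=\sum_jx_j\alpha_j(\mathbf x)\le R:=J\bar x\bar\alpha .$$
Let $\mathbf x^*$ maximize $r$, and put $r^*=r(\mathbf x^*)$ and $\Delta(\mathbf x)=r^*-r(\mathbf x)$. All ties are broken by a fixed order on $\mathcal X$.

## 3 Benchmark and Regret

Let $Y^\pi$ be the expected revenue that policy $\pi$ collects by time $T$. Define
$$\sigma=2\bar c+\frac{\log(IT^4)}{(1-\rho)\underline\mu},\qquad D=2^{L+1}\sigma .$$

**Proposition 1.** *Under Assumptions 1 and 2, every policy $\pi$ satisfies*
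$$0\le \mathbb E\int_0^Tr(\mathbf x(t))\,dt-Y^\pi\le R(D+1)+\bar x .$$

The first inequality shows that no policy earns more than $Tr^*$, even if it knows the rates and observes the state. This is the value of the linear program in JSS. We use their relaxed regret, $\mathrm{Regret}(\pi,T)=Tr^*-Y^\pi$, which bounds the regret against the optimal policy. The second inequality gives
$$\mathrm{Regret}(\pi,T)\le \mathbb E\int_0^T\Delta(\mathbf x(t))\,dt+R(D+1)+\bar x. \tag{1}$$
The queues play no further part in the analysis.

## 4 Online Learning Algorithms

Set
$$\ell=\log(J^{1/4}T),\qquad n_0=\lceil8\ell\rceil,\qquad \varepsilon_n=\sqrt{32\ell/n},\qquad \tau=(\log T)^2 .$$
The *clock* $t(\mathbf x)$ of a price is the total time for which it has been posted so far. Let $n_j(\mathbf x)$ count the product-$j$ arrivals under $\mathbf x$, and let $\bar d_j(\mathbf x)$ be their mean inter-arrival time on this clock. The index of JSS is
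$$U(\mathbf x)=\sum_{j\in\mathcal J_{\rm on}(\mathbf x)}\frac{x_j}{\bar d_j(\mathbf x)}\bigl(1+\varepsilon_{n_j(\mathbf x)}\bigr).$$

**Algorithm RNRM-UCB.**

1. *Warm-up Phase.* Post each $\mathbf x$ in turn, up to the moment when $n_j(\mathbf x)\ge n_0$ for all $j\in\mathcal J_{\rm on}(\mathbf x)$.
2. *Learning Phase.* For $m=1,2,\dots$, let $U_m$ be the index at the start of batch $m$. Post $\mathbf x_m=\arg\max_{\mathbf x}U_m(\mathbf x)$ for $b_m$ time units.

The algorithm stops at time $T$. **RNRM-TS** differs only in the choice of $\mathbf x_m$: it draws demand rates from the posterior and posts the best price for the draw.

The *original schedule* of JSS is $b_m=2^mL\tau$. Call a schedule *$B$-balanced* if
$$b_m\le t_m+B\quad\text{for all }m,$$
where $t_m$ is the clock of $\mathbf x_m$ at the start of batch $m$. The main example is *per-price doubling*, in which the $k$th batch given to a price lasts $2^kL\tau$. It is $2L\tau$-balanced and changes price $O(X\log T)$ times.

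**Proposition 2.** *Let $\kappa=125J\bar x\sqrt{\bar\alpha\ell}$. For either algorithm and any schedule, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2X(8\bar\alpha T+2)/T^5$ on which the Warm-up Phase lasts at most $3Xn_0/\underline\alpha$ and, throughout the Learning Phase,*
$$r(\mathbf x)\le U(\mathbf x)\le r(\mathbf x)+\kappa/\sqrt{t(\mathbf x)}\qquad\text{for all }\mathbf x\in\mathcal X. \tag{2}$$

## 5 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, RNRM-UCB has the following guarantees.*

*(a) With the original schedule, $\mathrm{Regret}=O(\sqrt T\log T)$ for each fixed instance. The constant depends on the instance, including $X$.*

*(b) With any $B$-balanced schedule,*
$$\mathrm{Regret}\le CJ\Bigl(\sqrt{XT\ell}+X(B+\ell)+D\Bigr), \tag{3}$$
*where $C$ depends only on $\bar x,\underline\alpha,\bar\alpha$. In particular, per-price doubling gives*
$$\mathrm{Regret}=O\Bigl(J\sqrt{LXT\log T\,\log(J^{1/4}T)}+JD\Bigr)=\tilde O(J\sqrt{XT}),$$
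*where $\tilde O$ hides logarithms of $I,J,T$ and constants depending only on $\bar x,\underline\alpha,\bar\alpha,\underline\mu,\rho,\bar c,L$.*

**Theorem 2.** *Suppose the prior is supported on instances that satisfy Assumptions 1 and 2 with common bounds $\underline\alpha,\bar\alpha,\underline\mu,\rho$. If the batch lengths are deterministic and at most $B$, then the Bayesian regret of RNRM-TS satisfies (3). For $b_m=L\tau$ it is $\tilde O(J\sqrt{XT})$.*

Theorem 2 applies to Gamma priors after conditioning on these bounds. With fixed service rates, an unconditioned Gamma prior gives positive probability to unstable networks.

The next result shows that the original schedule cannot be used in Theorem 1(b) or Theorem 2.

**Proposition 3.** *For all large $T$ there is a family of instances with $I=J=L=\bar c=1$, $X=\lceil6\log_2T\rceil$ prices in $[1,2]$, demand rates in $[1/2,2]$ and service rate $4$, with the following property. Under the above warm-up and the original schedule, every rule for choosing $\mathbf x_m$ has average regret $\Omega(T/\log T)$ over the family.*

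## 6 Conclusion

In a stable acyclic network whose demand does not react to congestion, the queues cost $O(\log T)$ revenue however often the price changes. What remains is a bandit problem with Poisson observations, and the batch lengths need only suit that problem.

# Appendix

## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $r(\mathbf x),\ \Delta(\mathbf x),\ R$ | revenue rate, gap to the best rate, upper bound on revenue rates |
| $\sigma,\ D$ | bounds on a burst of work and on a customer's time in the network |
| $t(\mathbf x),\ U(\mathbf x)$ | clock and index of a price |
| $\mathbf x_m,\ b_m,\ t_m$ | price of batch $m$, length of the batch, clock of that price at its start |
| $\ell,\ n_0$ | $\log(J^{1/4}T)$ and the warm-up sample size |
| $\mathcal G,\ \kappa$ | event and constant of the confidence bound (2) |

## B Technical Results in Section 3

**Proof of Proposition 1.**

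Draw all of a customer's service times when she enters, and admit nobody after time $T$. Let $W_i[s,t]$ be the total service time needed at resource $i$ by the customers who *enter the network* during $[s,t]$.

**Bursts of work are small.** The process $W_i[0,t]$ jumps at rate $\lambda_i=\lambda_i(\mathbf x(t))$, by exponential amounts of rate $\mu_i=\mu_i(\mathbf x(t))$. Let $\theta=(1-\rho)\underline\mu$, so that $\mu_i-\theta\ge\rho\mu_i\ge\lambda_i/c_i$. For fixed $s$, the positive process $\exp\{\theta(W_i[s,t]-c_i(t-s))\}$ has drift equal to its value times
$$\theta\Bigl(\frac{\lambda_i}{\mu_i-\theta}-c_i\Bigr)\le0 .$$
It is therefore a supermartingale under every policy. By Markov's inequality,
$$\mathbb P\bigl(W_i[s,t]>c_i(t-s)+\theta^{-1}\log(IT^4)\bigr)\le 1/(IT^4).$$
Take a union bound over $i$ and over the at most $T^2$ integer pairs $0\le s<t\le T$. Rounding a real interval outward adds at most $2$ to its length. Hence, on an event $\mathcal H$ of probability at least $1-T^{-2}$,
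$$W_i[s,t]\le c_i(t-s)+\sigma\qquad\text{for all $i$ and all real }s\le t. \tag{4}$$
Taking $s=t$ shows that on $\mathcal H$ no service time exceeds $\sigma$.

**Nobody stays long.** Let $D_0=0$ and $D_l=2D_{l-1}+2\sigma$, so that $D_L\le D$. We show by induction on $l$ that, on $\mathcal H$, every customer leaves any layer-$l$ resource on her path within $D_l$ of entering the network.

Fix a resource $i$ in layer $l$. By the induction hypothesis, each of its customers reaches it within $D_{l-1}$ of entering. Suppose one reaches it at time $t$ and starts service at time $u>t$. Let $s\le t$ be the earliest time such that all $c_i$ servers are busy throughout $[s,u)$.

Just before $s$, at most $c_i-1$ customers are present. Since service is first-come-first-served, everyone else served in $[s,u)$ reached $i$ during $[s,t]$, and so entered the network during $[s-D_{l-1},t]$. Comparing the work done with the work available, and using (4),
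$$c_i(u-s)\le(c_i-1)\sigma+W_i[s-D_{l-1},t]\le c_i\,(t-s+D_{l-1}+\sigma).$$
Thus her wait $u-t$ is at most $D_{l-1}+\sigma$. Adding at most $D_{l-1}$ to reach $i$ and at most $\sigma$ for service gives $D_l$.

**Little revenue is outstanding.** Let $Z$ be the sum of the prices quoted to all customers who enter by time $T$. Then $Y^\pi\le\mathbb EZ=\mathbb E\int_0^Tr(\mathbf x(t))\,dt$, which is the first inequality.

On $\mathcal H$, only customers who entered after $T-D$ can still owe money at time $T$. The expected sum of their prices is at most $RD$. Off $\mathcal H$, at most $Z$ is owed. The number of customers is stochastically dominated by a Poisson variable of mean $J\bar\alpha T$, so the Cauchy–Schwarz inequality gives
$$\mathbb E[Z\mathbf 1_{\mathcal H^c}]\le\bar x(J\bar\alpha T+1)/T\le R+\bar x .$$
Adding the two amounts proves the second inequality. **Q.E.D.**

**Remark.** One could instead let the servers of resource $i$ run at the speed $\mu_i(\mathbf x(t))\le\bar\mu$ of the current price. Give the jobs unit-mean exponential sizes and put $A(s,t)=\int_s^t\mu_i(\mathbf x(v))\,dv$. The first step, with $\theta=1-\rho$, gives $W_i[s,t]\le c_iA(s,t)+\sigma'$ for $\sigma'=2\bar c\bar\mu+\log(IT^4)/(1-\rho)$. The second gives $A(t,u)\le\bar\mu D_{l-1}+\sigma'$, so one may take $D_l=(1+\bar\mu/\underline\mu)D_{l-1}+2\sigma'/\underline\mu$. Only the value of $D$ changes.

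## C Technical Results in Section 4

**Proof of Proposition 2.**

Generate the arrivals from independent Poisson processes, one for each $\mathbf x$ and $j\in\mathcal J_{\rm on}(\mathbf x)$, each run on the clock of $\mathbf x$. Consider one such process, with rate $\alpha$ and arrival times $S_1<S_2<\cdots$. For $n\ge n_0$ we have $\varepsilon:=\varepsilon_n\le2$. We bound the probability that
$$e^{-\varepsilon}\le\alpha S_n/n\le1+\varepsilon \tag{5}$$
fails.

By the Chernoff bound for sums of exponential variables, the tail of $\alpha S_n/n$ above $z>1$, or below $z<1$, has probability at most $e^{-n\varphi(z)}$, where $\varphi(z)=z-1-\log z$. For $\varepsilon\le2$,
$$\varphi(1+\varepsilon)=\int_0^\varepsilon\frac{v\,dv}{1+v}\ge\frac{\varepsilon^2}6,\qquad \varphi(e^{-\varepsilon})\ge\frac{\varepsilon^2}2-\frac{\varepsilon^3}6\ge\frac{\varepsilon^2}6 .$$
So (5) fails with probability at most $2e^{-32\ell/6}\le2/(JT^5)$. Let $\mathcal G$ be the event that (5) holds for every process and every $n$ from $n_0$ to $n_1:=n_0+\lceil8\bar\alpha T\rceil$. A union bound gives the stated probability.

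On $\mathcal G$, each process has $S_{n_0}\le3n_0/\underline\alpha$, which bounds the Warm-up Phase. Each also has $S_{n_1}\ge n_1/(e^2\bar\alpha)>T$. During the Learning Phase, the count $n=n_j(\mathbf x)$ therefore satisfies $n_0\le n<n_1$, and
$$t(\mathbf x)<S_{n+1}\le3(n+1)/\alpha\le4n/\alpha .$$
By convexity, $(1+\varepsilon)e^\varepsilon\le1+11\varepsilon$ on $[0,2]$. Since $\bar d_j(\mathbf x)=S_n/n$, (5) yields
$$0\le\frac{1+\varepsilon_n}{\bar d_j(\mathbf x)}-\alpha\le11\alpha\varepsilon_n\le11\sqrt{\frac{128\,\alpha\ell}{t(\mathbf x)}}\le125\sqrt{\frac{\bar\alpha\ell}{t(\mathbf x)}} .$$
Multiplying by $x_j$ and summing over $j$ proves (2). **Q.E.D.**

## D Technical Results in Section 5

**Proof of Theorem 1.**

**Regret of nonstationarity and of the Warm-up Phase.** By (1), the queues cost $O(JD)$, and it remains to bound $\mathbb E\int_0^T\Delta(\mathbf x(t))\,dt$. By Proposition 2, the Warm-up Phase and the event $\mathcal G^c$ together contribute at most
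$$3RXn_0/\underline\alpha+RT\,\mathbb P(\mathcal G^c)=O(JX\ell).$$
Only the Learning Phase on $\mathcal G$ is left.

**Regret of suboptimality under a balanced schedule.** On $\mathcal G$ we have $r^*\le U_m(\mathbf x^*)\le U_m(\mathbf x_m)$. Hence (2) gives
$$\Delta(\mathbf x_m)\le w_m:=\min\{R,\kappa/\sqrt{t_m}\}.$$
While batch $m$ runs, the clock of $\mathbf x_m$ shows values $v\le t_m+b_m\le2t_m+B$. Thus $w_m\le\kappa\sqrt{2/(v-B)}$ whenever $v>B$.

Let $b_m'$ be the length of the part of batch $m$ before time $T$, and let $T_{\mathbf x}$ be the final clock of $\mathbf x$. Integrating along each clock and using $\sum_{\mathbf x}T_{\mathbf x}=T$,
$$\sum_mb_m'w_m\le\sum_{\mathbf x}\Bigl(RB+\int_0^{T_{\mathbf x}}\kappa\sqrt{2/v}\,dv\Bigr)\le RXB+3\kappa\sqrt{XT}. \tag{6}$$
This proves (3).

Regret never exceeds $RT$, so the term $X(B+\ell)$ in (3) may be replaced by $\min\{T,X(B+\ell)\}\le\sqrt{XT(B+\ell)}$. Taking $B=2L\tau\le2L\ell\log T$ completes part (b).

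**Regret of suboptimality under the original schedule.** Constants may now depend on the instance. We show that a suboptimal price can win a late batch only if its warm-up index lies in a very short interval.

We may assume that some price is suboptimal, so $r^*>0$. Since $\kappa/\sqrt{b_1}=O(1/\sqrt{\log T})$, we may take $T$ so large that $\kappa/\sqrt{b_1}$ is below every positive gap. By (2), on $\mathcal G$ a suboptimal price that has had one batch has index below $r^*$ and is never chosen again.

Suppose that, on $\mathcal G$, a suboptimal $\mathbf x$ is chosen in batch $m>X$. Until then its index has stayed at its warm-up value $U^0(\mathbf x)$. The preceding $X$ batches use at most $X-1$ prices, so some price is chosen twice among them. On the second occasion, that price has clock at least $b_{m-X}$ and index at least $U^0(\mathbf x)$. By (2),
$$r^*\le U^0(\mathbf x)\le r^*+\eta_m,\qquad \eta_m:=\kappa/\sqrt{b_{m-X}}=O\bigl(\sqrt{\ell/b_m}\bigr). \tag{7}$$

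To bound the probability of (7), merge the arrival processes of $\mathbf x$. This gives Poisson times $\Gamma_1<\Gamma_2<\cdots$ and i.i.d. product labels independent of them. The warm-up of $\mathbf x$ ends at $\Gamma_K$, where $K$ depends only on the labels. Summing the expected waits for $n_0$ copies of each label gives $\mathbb EK=O(\ell)$.

Given the labels, $\Gamma_KU^0(\mathbf x)$ is a function of the ratios $(\Gamma_k/\Gamma_K)_{k\le K}$, which are independent of $\Gamma_K$. Given these ratios as well, (7) confines $\log\Gamma_K$ to an interval of length at most $\eta_m/r^*$. The variable $\Gamma_K$ is Gamma with shape $K$, so the density of $\log\Gamma_K$ is at most $K^Ke^{-K}/(K-1)!\le\sqrt K$. Therefore (7) has probability at most
$$\mathbb E[\sqrt K]\,\eta_m/r^*=O(\ell/\sqrt{b_m}).$$

The first $X$ batches cost $O(\tau)$. A batch that starts before $T$ has $b_m\le T+b_1$. The later batches thus cost, in expectation, at most
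$$\sum_{m:\,b_m\le T+b_1}RXb_m\cdot O(\ell/\sqrt{b_m})=O(\ell\sqrt T),$$
because the sum is geometric. For a fixed instance, $\ell$ and $D$ are $O(\log T)$, and part (a) follows. **Q.E.D.**

**Proof of Theorem 2.**

Propositions 1 and 2 hold conditionally on the instance, so again only the Learning Phase needs attention. Put $V_m=\min\{U_m,R\}$. The history at the start of batch $m$ determines $V_m$ and $b_m'$. Given that history, $\mathbf x_m$ and $\mathbf x^*$ have the same law. Hence
$$\mathbb E[b_m'\Delta(\mathbf x_m)]=\mathbb E\Bigl[b_m'\bigl(r^*-V_m(\mathbf x^*)+V_m(\mathbf x_m)-r(\mathbf x_m)\bigr)\Bigr].$$
The expression in parentheses is at most $w_m$ on $\mathcal G$, by (2), and at most $2R$ otherwise. The schedule is $B$-balanced, so (6) bounds the sum over $m$ by
$$RXB+3\kappa\sqrt{XT}+2RT\,\mathbb P(\mathcal G^c).$$
This gives (3), and the case $b_m=L\tau$ follows as in Theorem 1(b). **Q.E.D.**

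**Proof of Proposition 3.**

Take any $X$ distinct prices in $[1,2]$ and let $\delta=1/n_0$. In a reference instance, with law $\mathbb P_0$, price $x$ has demand rate $1/x$. Instance $z\in\mathcal X$, with law $\mathbb P_z$, differs only in that price $z$ has rate $(1+\delta)/z$. Every other price then has gap $\delta$.

Let $E_z$ be the event that $z$ receives a batch before time $T$. For large $T$ there are at most $\log_2T$ batches, so $\sum_z\mathbb P_0(E_z)\le\log_2T$. The event $E_z$ depends on the arrival process of $z$ only through its first $n_0$ inter-arrival times. Their likelihood ratio under $\mathbb P_z$ and $\mathbb P_0$ is at most $(1+\delta)^{n_0}\le e$. Hence
$$\frac1X\sum_z\mathbb P_z(E_z)\le\frac{e\log_2T}{X}\le\frac12 .$$
Outside $E_z$, price $z$ is posted only during its warm-up, whose mean length is at most $2n_0$. By the first inequality of Proposition 1, the regret averaged over $z$ is at least
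$$\delta\,(T/2-2n_0)=\Omega(T/\log T).$$
The same order holds against the optimal policy, since by Proposition 1 always posting $z$ earns $Tr^*-O(\log T)$. **Q.E.D.**

**Remark.** This example locates a gap in the argument of JSS. Step (32b) of their Lemma 2 takes the sample size of the chosen price to be of order $b_m$, which is true at the end of batch $m$. Their step (17c) needs the index at the start of that batch, when the sample can be far smaller. A balanced schedule keeps the two clocks comparable, up to the additive term $B$.
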